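\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\gH}{\mathcal H}
\newcommand{\MMD}{\operatorname{MMD}_k}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\Qr}[1]{\widehat Q_M^{(#1)}}
\newcommand{\Qi}{Q_{\rm init}}
\allowdisplaybreaks

\title{Noise-Injected MMD Flow without Gradient Dominance:\\ Interventional Sampling with $n^{o(1)}$ Particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interventional distribution can be sampled by moving particles toward a doubly robust estimate of its kernel mean embedding. The existing guarantee for this sampler assumes a gradient-dominance inequality at every iteration, and uses more than $n^{2s}$ particles to reach the statistical error $n^{-s}$. We remove this assumption while keeping the update and its decaying noise schedule. Under an explicit condition on the starting particles, the discrepancy after $R$ steps is at most six times the target-estimation error, plus $O(R^{-1/2})$ times the initial Wasserstein distance. Importance resampling of the logged outcomes meets the condition. For the Gaussian kernel, bounded outcomes and any target that is not singular, the error $n^{-s}$ is then attained with $n^{O(1/\log\log n)}$ particles and no logarithmic loss. This count is optimal up to the constant in the exponent. A power of $\log n$ suffices if the target density is bounded below on a convex outcome space. We also show that the exponent of $R$ is optimal, and that gradient dominance fails on runs that our theorem covers.
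\end{abstract}

\section{Introduction}

The aim of interventional sampling is to produce outcomes distributed as they would be under a new treatment policy, using data logged under an old one. \citet{bozkurt} do this without training a generative model. Their method, IMMD-Flow, estimates the kernel mean embedding of the interventional law from $n$ observations. It then moves $M$ equally weighted particles toward the estimate by the noise-injected maximum mean discrepancy (MMD) flow of \citet{arbel}.

The particle objective is not convex. The main theorem of \cite{bozkurt}, like the analyses \cite{arbel,chen} on which it builds, deals with this by assuming that the noisy gradient dominates the objective along the whole random trajectory. That assumption cannot be checked before the run, and it is not derived there from properties of the kernel, target or initial law. The resulting bound also has a Monte Carlo term $M^{-1/2}$, and it multiplies the estimation error by a factor that grows with the number of iterations.

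In this work, we show that the same update converges at the rate of gradient descent on a \emph{convex} function, for a very long time, if it starts from a well-spread cloud that is moderately close to the target. The idea is as follows. The lack of convexity is measured by the Hessian of the witness function. For a smooth kernel the witness is close to a polynomial, so its Hessian is controlled by its gradient at the particles. The accumulated lack of convexity is thus bounded by the length of the trajectory, which energy dissipation keeps short.

Our contributions are the following: (i) we prove last-iterate bounds for the noise-injected flow with an estimated, possibly signed target, with no assumption on the trajectory; (ii) we verify their conditions for two data-driven initial laws, and obtain the doubly robust rate with $n^{o(1)}$ or even polylogarithmically many particles; (iii) we show that the generated sample inherits the limit law of the embedding estimator; and (iv) we prove matching lower bounds in the number of particles and in the number of iterations.

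Section~\ref{sec:problem} recalls the sampler and its known guarantee, Section~\ref{sec:procedure} specifies the initial laws, and Section~\ref{sec:guarantees} states the results. Earlier work is discussed in Appendix~\ref{app:related}, and the proofs are in Appendix~\ref{app:proofs}.

\section{Problem Statement}\label{sec:problem}

\noindent\textbf{Interventional target.}
We observe i.i.d.\ triples $(X_i,A_i,Z_i)$, $i\le n$, of covariates, treatment and encoded outcome $Z_i\in\R^d$. Let $w_0$ be the density of the intervention $\pi$ with respect to the logging policy, and assume $\E w_0^2<\infty$ as in \cite{bozkurt}. Under the usual identification conditions, the interventional law is
\[
Q^\pi(B)=\E[w_0(A,X)\mathbf 1\{Z\in B\}].
\]
Let $k$ be a kernel on $\R^d$ with reproducing kernel Hilbert space $\gH$ and feature map $\varphi(z)=k(z,\cdot)$. Write $\mu_Q=\int\varphi\,dQ$ and $\MMD(Q,Q')=\|\mu_Q-\mu_{Q'}\|_\gH$. Let $\widetilde h_\pi\in\gH$ be the doubly robust estimate of $\mu_{Q^\pi}$ from \cite{bozkurt}, computed with $J$ policy draws per context, and put $e_{n,J}=\|\widetilde h_\pi-\mu_{Q^\pi}\|_\gH$. Under the conditions of their Proposition~5.5, if the product of the two nuisance rates is $O(n^{-s})$ with $s\in(0,1/2]$, then
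\begin{equation}\label{eq:stat}
e_{n,J}=O_p(n^{-s}).
\end{equation}
Our rates use no other property of the estimator.

\medskip\noindent\textbf{Particle dynamics.}
For a target $h\in\gH$, let $\Qr r=M^{-1}\sum_j\delta_{Z_j^{(r)}}$ and let $f_r=\mu_{\Qr r}-h$ be the witness function. The update is
\begin{equation}\label{eq:update}
Z_j^{(r+1)}=Z_j^{(r)}-\tau\nabla f_r\bigl(Z_j^{(r)}+\beta_rU_j^{(r)}\bigr),
\qquad \beta_r=c_\beta(r+1)^{-\alpha},
\end{equation}
where $c_\beta\ge0$, $\alpha\ge0$, and the $U_j^{(r)}$ are independent standard Gaussian vectors. IMMD-Flow takes $h=\widetilde h_\pi$.

\begin{assumption}[Smoothness]\label{ass:smooth}
The map $\varphi$ is twice continuously Fr\'echet differentiable, with $\|\varphi\|_\gH$, $\|D\varphi\|_{\rm op}$, $\|D^2\varphi\|_{\rm op}\le\kappa$ for some $\kappa\ge1$. The step size satisfies $0<12\tau\kappa^2\le1$.
\end{assumption}

\noindent\textbf{The existing guarantee.}
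Theorem~5.3 of \cite{bozkurt} requires Assumption~\ref{ass:smooth}, together with $12\tau\kappa^2d\le1$, $0<c_\beta\le1/(2\sqrt d)$, $\alpha<1/2$ and $\|\widetilde h_\pi\|_\gH\le\kappa$. It also requires that, almost surely and for every $r<R$,
\begin{equation}\label{eq:GD}\tag{GD}
\frac1M\sum_{j=1}^M\E_U\bigl|\nabla(\mu_{\Qr r}-\mu_{Q^\pi})(Z_j^{(r)}+\beta_rU)\bigr|^2
\ge4\kappa^2d\beta_r^2\MMD^2(\Qr r,Q^\pi).
\end{equation}
Its conclusion is that, with probability at least $1-\delta$,
\begin{equation}\label{eq:old}
\MMD(\Qr R,Q^\pi)\le C\exp(-cR^{1-2\alpha})+(1+CR^\alpha)e_{n,J}+CR^\alpha\sqrt{\log(R/\delta)/M}.
\end{equation}
With $M\asymp n^{2s}\log\log n$ and $R$ a power of $\log n$, this gives the rate $n^{-s}(\log n)^{\alpha/(1-2\alpha)}$. We seek a guarantee that does not use \eqref{eq:GD}.

\section{Sampling Procedure}\label{sec:procedure}

The initial law is an input of IMMD-Flow, and we leave the rest of the algorithm as it is. We draw the $Z_j^{(0)}$ independently from $\Qi=\sum_ip_i\delta_{Z_i}$, with one of two choices of weights.

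\medskip\noindent\textbf{Importance start.}
Take $p_i\propto\max\{\widehat w(A_i,X_i),0\}$, where $\widehat w$ is the estimate of $w_0$ already used in $\widetilde h_\pi$. For this start we assume that
\begin{equation}\label{eq:weights}
\frac1n\sum_{i=1}^n|\widehat w-w_0|(A_i,X_i)=O_p(n^{-a})\quad\text{for some }a>0.
\end{equation}
The exponent $a$ may be much smaller than $s$. The condition holds for known weights, and for weights fitted on an independent sample at any polynomial $L^2$ rate.

\medskip\noindent\textbf{Matching start.}
If $\widehat w$ is not trusted, fix $V>\E w_0^2$ and solve a convex program in the style of kernel mean matching \cite{huang}:
\[
\min_p\Bigl\|\sum_ip_i\varphi(Z_i)-\widetilde h_\pi\Bigr\|_\gH
\quad\text{subject to}\quad p_i\ge0,\quad\sum_ip_i=1,\quad n\sum_ip_i^2\le V.
\]
For this start we assume, in place of \eqref{eq:weights}, that the logged law of $Z$ has a Lebesgue density.

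\section{Statistical Guarantees}\label{sec:guarantees}

\subsection{Sampling error}

In this subsection $h$ and the initial particles are fixed, and probabilities refer to the injected noise. The bounds involve a comparison law $\nu$, which the algorithm does not need to know, through
\[
W:=W_2(\Qr0,\nu),\qquad e_\nu:=\|\mu_\nu-h\|_\gH .
\]
Here $W_2$ is the quadratic Wasserstein distance. The main case is $\nu=Q^\pi$ and $h=\widetilde h_\pi$, where $e_\nu=e_{n,J}$. We first record what smoothness alone gives.

\begin{proposition}[General kernels]\label{prop:general}
Suppose Assumption~\ref{ass:smooth} holds, $\|h\|_\gH\le2\kappa$, and $\nu$ has a finite second moment. Put $\Sigma=\tau\kappa^2M^{-1}\sum_{r<R}\sum_j\beta_r^2|U_j^{(r)}|^2$. Then, for every $R\ge1$,
\[
\|\mu_{\Qr R}-h\|_\gH\le3\exp(5\Sigma)\Bigl(e_\nu+\kappa W^2+\frac W{\sqrt{\tau R}}\Bigr).
\]
\end{proposition}

The floor $W^2$ is real. With the Gaussian kernel and no noise, particles placed at the origin never move when the target is $\frac12(\delta_z+\delta_{-z})$, and their discrepancy is of order $|z|^2$ as $z\to0$. The factor $\exp(5\Sigma)$ is a second obstacle, since $\E\Sigma\asymp R^{1-2\alpha}$ for the schedules of \cite{bozkurt}. Our main theorem removes both.

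\begin{assumption}[Spectral condition]\label{ass:spectral}
We have $k(z,z')=\int\exp(i\xi\cdot(z-z'))\,\Lambda(d\xi)$ for a finite symmetric measure $\Lambda$. Moreover $0<\alpha\le1/2$ and $\sum_r\vartheta_r^2<\infty$, where $\vartheta_r=\int_{\beta_r|\xi|>1}|\xi|^2\,\Lambda(d\xi)$.
\end{assumption}

For a translation-invariant kernel, Assumption~\ref{ass:smooth} gives
\begin{equation}\label{eq:moments}
\int(\xi\cdot v)^2d\Lambda=\|\partial_v\varphi\|_\gH^2\le\kappa^2,\qquad
\int(\xi\cdot v)^4d\Lambda=\|\partial_v^2\varphi\|_\gH^2\le\kappa^2
\qquad(|v|=1).
\end{equation}
Since $\vartheta_r\le\beta_r^{q}\int|\xi|^{q+2}d\Lambda$ for every $q>0$, the sum is always finite when $\alpha>1/4$. For the Gaussian and inverse multiquadric (IMQ) kernels, the two smooth kernels used in \cite{bozkurt}, it is finite for every $\alpha>0$.

Fix a convex body $K\subset\R^d$, that is, a compact convex set with nonempty interior. Let $L=1+\max_K|z|$ and $\|p\|_K=\max_K|p|$. For an integer $N\ge1$ and a law $Q$ on $K$, define
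\begin{align*}
B_N(Q)&:=\sup\bigl\{\|p\|_K:\ p\text{ a polynomial of degree at most }N,\ \|p\|_{L^2(Q)}\le1\bigr\},\\
\gamma_N^2&:=L^2\int|\xi|^4\min\bigl\{1,(L|\xi|)^N/N!\bigr\}^2\,\Lambda(d\xi).
\end{align*}
The first quantity measures how well spread $Q$ is; its square is the maximum over $K$ of the inverse Christoffel function. The second measures how well polynomials approximate $\gH$.

\begin{theorem}[Particle bound without gradient dominance]\label{thm:main}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:spectral}, there are $c,C>0$, depending only on $k,K,\kappa,\tau,c_\beta,\alpha$, with the following property. Let $\nu$ and $\Qr0$ be supported in $K$, let $\delta\in(0,1)$, and let $R,N\ge1$ be integers with $R\gamma_N^2\le1$. Suppose that
\begin{equation}\label{eq:cond}
W+e_\nu\sqrt R+R^{-1/2}\le c\,\Theta^{-3/\alpha},\qquad
\Theta:=\delta^{-1}N\,B_N(\Qr0)\log(3MR).
\end{equation}
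Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\|\mu_{\Qr R}-h\|_\gH\le5e_\nu+\frac{CW}{\sqrt{\delta R}},\qquad
W_2(\Qr R,\nu)\le C\Bigl(\frac W{\sqrt\delta}+e_\nu\sqrt R\Bigr),
\end{equation}
and every final particle is within distance $1$ of $K$. In particular, for $\nu=Q^\pi$ and $h=\widetilde h_\pi$,
\begin{equation}\label{eq:new}
\MMD(\Qr R,Q^\pi)\le6\,e_{n,J}+\frac{C\,W_2(\Qr0,Q^\pi)}{\sqrt{\delta R}}.
\end{equation}
\end{theorem}

The proof is in Appendices~\ref{app:step}--\ref{app:main}. Condition~\eqref{eq:cond} involves only the starting configuration, the target and the budgets. Compared with \eqref{eq:old}, the bound \eqref{eq:new} has no factor $R^\alpha$ and no Monte Carlo term. The error from using finitely many particles enters through $W$, so further iterations reduce it. If $c_\beta=0$, the objective is nonincreasing and \eqref{eq:new} also bounds all later iterates.

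The next result shows that $\Theta$ can be as small as $R^{o(1)}$, or a power of $\log R$. The permitted horizon is then longer than any power of $1/W$.

\begin{proposition}[Size of $\gamma_N$ and $B_N$]\label{prop:sizes}
For the Gaussian kernel, $\gamma_N\le C^N/\sqrt{N!}$. For the Gaussian and IMQ kernels, $\gamma_N\le C\exp(-cN)$. For laws $\rho,Q$ on $K$:
\begin{enumerate}[label=(\alph*),nosep]
\item if $\rho$ dominates a measure of mass $m>0$ with density at most $b$, then $B_N(\rho)\le C(K,m,b)^N$;
\item if $\rho$ dominates $b>0$ times Lebesgue measure on $K$, then $B_N(\rho)\le C(K,b)N^d$;
\item if $N^2B_N(\rho)W_2(Q,\rho)\le c(K)$, then $B_N(Q)\le2B_N(\rho)$.
\end{enumerate}
\end{proposition}

\subsection{Consistency}

From now on $Z\in K$ almost surely. We fix $\tau$ as in Assumption~\ref{ass:smooth}, $c_\beta\ge0$ and $\alpha\in(0,1/2]$, and we consider two settings:
\begin{enumerate}[label=(S\arabic*),nosep]
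\item $k$ is Gaussian, and $Q^\pi$ is not singular with respect to Lebesgue measure;
\item $k$ is Gaussian or IMQ, and $Q^\pi$ dominates a positive multiple of Lebesgue measure on $K$.
\end{enumerate}
Neither setting asks for a smooth density. In (S1) the target may have atoms and a disconnected support.

\begin{corollary}[Doubly robust rate with few particles]\label{cor:rate}
Assume \eqref{eq:stat}. For a sufficiently large constant $C_*$, set
\[
b_n=\begin{cases}n^{C_*/\log\log n}&\text{in (S1)},\\(\log n)^{C_*}&\text{in (S2)},\end{cases}
\qquad R=\lceil n^{2s}/b_n^2\rceil,\qquad b_n^{2(d+4)}\le M\le n .
\]
\begin{enumerate}[label=(\roman*),nosep]
\item With the importance start, in either setting, $\MMD(\Qr R,Q^\pi)\le6e_{n,J}+o_p(n^{-s})=O_p(n^{-s})$.
\item With the matching start, in (S1), $\MMD(\Qr R,Q^\pi)=O_p(n^{-s})$.
\item In (i), suppose that $s=1/2$ and that $\sqrt n(\widetilde h_\pi-\mu_{Q^\pi})$ converges in distribution in $\gH$. Then $\|\mu_{\Qr R}-\widetilde h_\pi\|_\gH=o_p(n^{-1/2})$, so $\sqrt n(\mu_{\Qr R}-\mu_{Q^\pi})$ has the same limit.
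\end{enumerate}
\end{corollary}

The accuracy comes from the flow. At the smallest permitted $M$, the starting cloud has sampling error $M^{-1/2}=n^{-o(1)}$, and the importance start also carries the first-order bias of $\widehat w$. The flow removes both. At this $M$ it uses $n^{1+2s+o(1)}$ kernel gradients, the same exponent as the budget of \cite{bozkurt} under \eqref{eq:GD}.

Without estimation error, the theorem gives equal-weight quantization rates that are faster than every power of $M$.

\begin{corollary}[Exact target]\label{cor:quant}
Let $h=\mu_{Q^\pi}$ and draw the initial particles independently from $Q^\pi$. For a sufficiently small $c>0$, take $R=\lceil\exp(c\log M\log\log M)\rceil$ in (S1) and $R=\lceil\exp(M^c)\rceil$ in (S2). Then $\MMD(\Qr R,Q^\pi)\le R^{-1/2}$ with probability tending to one as $M\to\infty$.
\end{corollary}

\subsection{Lower bounds}

\begin{proposition}[Sharpness in $M$ and $R$]\label{prop:lower}
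Let $k(z,z')=\exp(-|z-z'|^2/2)$.
\begin{enumerate}[label=(\roman*),nosep]
\item There is a compactly supported law $\rho$ with bounded density such that, for large $M$, every equal-weight measure $Q$ on $M$ points of $\R^d$ has $\MMD(Q,\rho)\ge\exp(-C\log M\log\log M)$.
\item Let $\rho$ be any law on $K$ that is not singular, let $h=\mu_\rho$, and let $0<\zeta<1/4$. For each large $R$ there is a law $\Qi$ with $|d\Qi/d\rho-1|\le R^{-\zeta}$ such that the flow started from $M=R^2$ independent draws from $\Qi$ satisfies $\MMD(\Qr R,\rho)\ge R^{-1/2-3\zeta}$ with probability tending to one.
\end{enumerate}
\end{proposition}

By (i), any method that returns an equal-weight sample needs $M\ge n^{c/\log\log n}$ to reach error $O(n^{-s})$ on some target in (S1). The particle counts for (S1) in both corollaries are therefore optimal up to the constant in the exponent.

The runs in (ii) satisfy the conditions of Theorem~\ref{thm:main} with $\nu=\rho$, as the proof shows. Hence the exponent $1/2$ of $R$ in \eqref{eq:new} cannot be increased. On these runs \eqref{eq:old} would give $O(R^{\alpha-1}\sqrt{\log R})$, which contradicts (ii) once $3\zeta<1/2-\alpha$. So, for each decaying schedule allowed in \cite{bozkurt} and each such target, \eqref{eq:GD} fails for initial laws arbitrarily close to the target.

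\section{Conclusion}

Started from resampled logged outcomes, IMMD-Flow attains the doubly robust rate without gradient dominance and with $n^{o(1)}$ particles. The result has limits. Theorem~\ref{thm:main} is local in $W_2$, so it does not cover the unweighted observational start under strong confounding. It needs bounded outcomes and decaying noise, and its constants depend on the dimension. For singular or unbounded targets we have only Proposition~\ref{prop:general}. Our iteration count is polynomial in $n$, whereas the count under \eqref{eq:GD} is polylogarithmic; Proposition~\ref{prop:lower}(ii) shows that such fast decay does not hold in general.

\begin{thebibliography}{99}\small
\bibitem[Anancharoenkij and Ponnoprat(2026)]{anan} T.~Anancharoenkij and D.~Ponnoprat. Conditional counterfactual mean embeddings: doubly robust estimation and learning rates. arXiv:2602.04736, 2026.
\bibitem[Arbel et~al.(2019)]{arbel} M.~Arbel, A.~Korba, A.~Salim and A.~Gretton. Maximum mean discrepancy gradient flow. \emph{NeurIPS}, 2019.
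\bibitem[Bondarenko et~al.(2013)]{brv} A.~Bondarenko, D.~Radchenko and M.~Viazovska. Optimal asymptotic bounds for spherical designs. \emph{Ann. of Math.} 178, 2013.
\bibitem[Bonet et~al.(2026)]{bonet} C.~Bonet, P.-C.~Aubin-Frankowski and Y.~Mroueh. Difference of convex programming in the Wasserstein space with applications to MMD optimization. arXiv:2606.27767, 2026.
\bibitem[Bozkurt et~al.(2026)]{bozkurt} B.~Bozkurt, H.~Dance, Z.~Chen, A.~Galashov, A.~Gretton and H.~Zenati. Sampling interventional distributions with orthogonal MMD flow. arXiv:2611.03962, 2026.
\bibitem[Brudnyi and Ganzburg(1973)]{bg} Yu.~Brudnyi and M.~Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR-Izv.} 7, 1973.
\bibitem[Chen et~al.(2026)]{chen} Z.~Chen, T.~Karvonen, H.~Kanagawa, F.-X.~Briol and C.~J.~Oates. Stationary MMD points. \emph{ICML}, 2026. arXiv:2505.20754.
\bibitem[Chizat et~al.(2026)]{chizat} L.~Chizat, M.~Colombo, R.~Colombo and X.~Fern\'andez-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.
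\bibitem[Chizat et~al.(2019)]{lazy} L.~Chizat, E.~Oyallon and F.~Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem[Desai et~al.(2026)]{desai} A.~Desai, J.~Liu, S.~Roplekar and M.~Rosenzweig. A jump-modified Wasserstein gradient flow for maximum mean discrepancy with energy kernels. arXiv:2610.29007, 2026.
\bibitem[Dwivedi and Mackey(2022)]{thinning} R.~Dwivedi and L.~Mackey. Generalized kernel thinning. \emph{ICLR}, 2022.
\bibitem[Huang et~al.(2006)]{huang} J.~Huang, A.~Smola, A.~Gretton, K.~Borgwardt and B.~Sch\"olkopf. Correcting sample selection bias by unlabeled data. \emph{NIPS}, 2006.
\bibitem[Kang et~al.(2026)]{kang} S.~S.~Kang, L.~Sharrock, X.~Cheng, F.-X.~Briol and Z.~Chen. A gradient flow perspective on minimum MMD estimation. arXiv:2607.03871, 2026.
\bibitem[Logarajah et~al.(2026)]{logarajah} T.~J.~Logarajah, J.~Knoblauch and L.~Sharrock. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861, 2026.
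\bibitem[Peled(2009)]{peled} R.~Peled. Simple universal bounds for Chebyshev-type quadratures. arXiv:0903.4625, 2009.
\bibitem[Sloan and Womersley(2009)]{sloan} I.~H.~Sloan and R.~S.~Womersley. A variational characterisation of spherical designs. \emph{J. Approx. Theory} 159, 2009.
\bibitem[Steinwart and Christmann(2008)]{steinwart} I.~Steinwart and A.~Christmann. \emph{Support Vector Machines}. Springer, 2008.
\bibitem[Tian et~al.(2026)]{tian} C.~Tian, B.~K.~Sriperumbudur, A.~Gretton and Z.~Chen. Sobolev regularized MMD gradient flow. arXiv:2605.11884, 2026.
\bibitem[Wilhelmsen(1974)]{wil} D.~R.~Wilhelmsen. A Markov inequality in several dimensions. \emph{J. Approx. Theory} 11, 1974.
\bibitem[Xu et~al.(2022)]{xu} L.~Xu, A.~Korba and D.~Slep\v cev. Accurate quantization of measures via interacting particle-based optimization. \emph{ICML}, 2022.
\end{thebibliography}

\appendix

\section{Discussion of Related Work}\label{app:related}

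\paragraph{Conditional guarantees for MMD flows.}
Noise injection and the condition behind \eqref{eq:GD} are due to \citet{arbel}. \citet{chen} gave a finite-particle bound, and \citet{bozkurt} extended it to estimated targets. Related dominance or Polyak--\L ojasiewicz conditions are assumed in \cite{kang,bonet}. Our starting point is a different result of \citet{arbel}, their Theorem~6. It bounds the squared MMD of the noise-free population scheme by a multiple of $W^2/(\tau R)$ plus a barrier that depends on the trajectory. Lemma~\ref{lem:step} adapts their variational inequality, and the descent computation of \cite{arbel,chen,bozkurt}, to our setting. The new step is to control the barrier and the noise from the initial data alone.

\paragraph{Guarantees for other dynamics.}
\citet{chizat} prove local convergence of the continuous-time, noise-free population flow for Sobolev kernels on the torus, with regular positive densities. Their limit is exact, whereas we work up to a long finite horizon, with finitely many particles and rough targets. \citet{logarajah} show that local minima are accurate for the one-dimensional Gaussian kernel when there are enough particles and their weights are also optimized. Other results change the dynamics by regularization \cite{tian} or by jumps \cite{desai}.

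\paragraph{Equal-weight quantization.}
Kernel herding has been applied to estimated causal embeddings; see \cite{anan} and the references in \cite{bozkurt}. For the Gaussian kernel, the bounds of \cite{xu} and of kernel thinning \cite{thinning} are of order $M^{-1}$ up to logarithms, and they allow more general targets than ours. In one dimension, \citet{peled} constructs equal-weight rules that are exact to degree $N$, with $C^N$ nodes for bounded densities. This is the static counterpart of our rate in (S1). We do not know of an earlier result showing that the iteration \eqref{eq:update} reaches a superpolynomial rate.

\paragraph{Borrowed techniques.}
Controlling a polynomial by its gradient on a well-spread set is an idea from the theory of spherical designs \cite{sloan,brv}. The continuity argument that keeps the particles near their starting points is in the spirit of lazy training \cite{lazy}, although we use no spectral gap.

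\section{Theoretical Analysis}\label{app:proofs}

Constants $c,C$ may change from line to line. Assumption~\ref{ass:smooth} gives $|\nabla u|,\|\nabla^2u\|_{\rm op}\le\kappa\|u\|_\gH$ for $u\in\gH$, and $\MMD\le\kappa W_2$. We use two classical inequalities for a real polynomial $p$ of degree at most $N$ on a convex body $K$:
\begin{align}
\max_K|\nabla p|&\le\mathfrak m_KN^2\|p\|_K,\label{eq:markov}\\
\|p\|_K&\le(4d|K|/|F|)^N\sup_F|p|\qquad(F\subset K\text{ measurable},\ |F|>0).\label{eq:remez}
\end{align}
The first is Markov's inequality \cite{wil}, with $\mathfrak m_K$ depending only on $K$. The second is the Remez inequality of \cite{bg}, where $|F|$ denotes volume.

\subsection{One step of the flow}\label{app:step}

Let $I$ be uniform on $\{1,\dots,M\}$ and let $Z^\star\sim\nu$, coupled so that $(Z_I^{(0)},Z^\star)$ is optimal for $W_2$. This coupling is kept for all iterations and is independent of the noise. Write $\Av$ for expectation over $(I,Z^\star)$ only, and $G_j^{(r)}=\nabla f_r(Z_j^{(r)}+\beta_rU_j^{(r)})$. Define
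\begin{align*}
\varepsilon_r&=\|f_r\|_\gH,& D_r^2&=\Av|Z_I^{(r)}-Z^\star|^2,\\
g_r^2&=\Av|\nabla f_r(Z_I^{(r)})|^2,& x_r^2&=\Av|G_I^{(r)}-\nabla f_r(Z_I^{(r)})|^2 .
\end{align*}
Then $D_0=W$, $W_2(\Qr r,\nu)\le D_r$ and $\varepsilon_r\le\kappa D_r+e_\nu$. With the abbreviations $Z=Z_I^{(r)}$ and $G=G_I^{(r)}$,
\begin{equation}\label{eq:expand}
D_{r+1}^2=D_r^2+2\tau\Av[G\cdot(Z^\star-Z)]+\tau^2\Av|G|^2 .
\end{equation}

\begin{lemma}[Energy and distance]\label{lem:step}
Suppose Assumption~\ref{ass:smooth} holds and $\|h\|_\gH\le2\kappa$. Let $H_r$ bound $\|\nabla^2f_r\|_{\rm op}$ on the segments from $Z$ to $Z^\star$. Then
\begin{align}
\varepsilon_{r+1}^2&\le\varepsilon_r^2-\tau g_r^2+\tau x_r^2,\label{eq:E}\\
D_{r+1}^2&\le D_r^2+\tau\bigl(-\tfrac{11}{12}\varepsilon_r^2+e_\nu^2+H_rD_r^2+2x_rD_r\bigr).\label{eq:D}
\end{align}
\end{lemma}

\begin{proof}
Put $\Delta=f_{r+1}-f_r=\Av[\varphi(Z-\tau G)-\varphi(Z)]$, so that $\|\Delta\|_\gH^2\le\tau^2\kappa^2\Av|G|^2$. Since $\varepsilon_r\le3\kappa$, Taylor's formula gives
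\[
2\langle f_r,\Delta\rangle_\gH\le-2\tau\Av[\nabla f_r(Z)\cdot G]+3\tau^2\kappa^2\Av|G|^2.
\]
As $4\tau\kappa^2\le1$, we get $\varepsilon_{r+1}^2-\varepsilon_r^2\le\tau\Av[|G|^2-2\nabla f_r(Z)\cdot G]=\tau(x_r^2-g_r^2)$.

Taylor's formula also gives
\[
2\Av[\nabla f_r(Z)\cdot(Z^\star-Z)]
\le2\langle f_r,(\mu_\nu-h)-f_r\rangle_\gH+H_rD_r^2
\le e_\nu^2-\varepsilon_r^2+H_rD_r^2 .
\]
Replacing $\nabla f_r(Z)$ by $G$ adds at most $2x_rD_r$. Insert this and $\tau|G|^2\le\varepsilon_r^2/12$ in \eqref{eq:expand}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Let $\sigma_r^2=\kappa^2\beta_r^2\Av|U_I^{(r)}|^2$, so that $\Sigma=\tau\sum_{r<R}\sigma_r^2$ and $x_r\le\sigma_r\varepsilon_r$. Take $H_r=\kappa\varepsilon_r$ in \eqref{eq:D}. Two uses of Young's inequality give
\[
D_{r+1}^2\le(1+4\tau\sigma_r^2)D_r^2+\tau\bigl(-\tfrac5{12}\varepsilon_r^2+e_\nu^2+\kappa^2D_r^4\bigr).
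\]
Put $\bar D=W\exp(2\Sigma)$. Suppose first that $\varepsilon_r^2\ge6(e_\nu^2+\kappa^2\bar D^4)$ for all $r<R$. By induction, $D_r\le\bar D$ and $D_{r+1}^2\le(1+4\tau\sigma_r^2)D_r^2-\tau\varepsilon_r^2/4$. Unrolling gives $\tau\sum_{r<R}\varepsilon_r^2\le4\bar D^2$. Whether or not the supposition holds, we therefore have
\[
\min_{r<R}\varepsilon_r\le3e_\nu+3\kappa\bar D^2+2\bar D/\sqrt{\tau R}.
\]
By \eqref{eq:E}, $\varepsilon_{r+1}^2\le(1+\tau\sigma_r^2)\varepsilon_r^2$, so $\varepsilon_R\le\exp(\Sigma/2)\min_{r<R}\varepsilon_r$.
\end{proof}

\subsection{The large-noise phase}

On average, the noisy update follows the MMD flow of a smoothed kernel. The dissipation of that flow pays for almost all of the variance, which is why $\sum_r\beta_r^2$ does not appear in the next bound.

\begin{lemma}[Stability under noise]\label{lem:noise}
Suppose Assumptions~\ref{ass:smooth} and~\ref{ass:spectral} hold, and put $C_0=\exp(2+\sum_r\vartheta_r^2)$. For every integer $r_0\ge1$ and every $\Omega_0\in(0,r_0^{-1/2}]$,
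\[
\Pr\Bigl(\max_{r\le r_0}D_r>\Omega_0\Bigr)\le C_0(W^2+r_0^2e_\nu^2)/\Omega_0^2 .
\]
\end{lemma}

\begin{proof}
Let $\mathcal F_r$ be generated by the noise before step $r$. Put $\chi(\xi)=\Av[\exp(-i\xi\cdot Z)-\exp(-i\xi\cdot Z^\star)]$, so that $|\chi(\xi)|\le|\xi|D_r$. The function $u=\mu_{\Qr r}-\mu_\nu$ and its Gaussian average $\bar u(z)=\E_Uu(z+\beta_rU)$ are
\[
u(z)=\int\exp(i\xi\cdot z)\chi\,d\Lambda,\qquad
\bar u(z)=\int\exp\bigl(i\xi\cdot z-\beta_r^2|\xi|^2/2\bigr)\chi\,d\Lambda .
\]
Let $a_r^2=\int\exp(-\beta_r^2|\xi|^2/2)|\chi|^2d\Lambda$. Then
\[
\Av[\bar u(Z)-\bar u(Z^\star)]=a_r^2,\qquad
\|\nabla^2\bar u\|_{\rm op}\le\kappa a_r,\qquad
|\nabla u|\le\exp(1/4)\kappa a_r+\vartheta_rD_r .
\]
The second relation follows from Cauchy--Schwarz and \eqref{eq:moments}. For the third, use the same argument on $\{\beta_r|\xi|\le1\}$ and the bound on $|\chi|$ elsewhere. Also $|\nabla f_r-\nabla u|\le\kappa e_\nu$ everywhere. Taking expectations in \eqref{eq:expand} and applying Taylor's formula to $\bar u$ gives
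\[
\E[D_{r+1}^2\mid\mathcal F_r]\le D_r^2+\tau\bigl(-2a_r^2+\kappa a_rD_r^2+2\kappa e_\nu D_r\bigr)
+3\tau^2\bigl(2\kappa^2a_r^2+\vartheta_r^2D_r^2+\kappa^2e_\nu^2\bigr).
\]
Use $\kappa a_rD_r^2\le a_r^2+\kappa^2D_r^4/4$ and $2\tau\kappa e_\nu D_r\le D_r^2/r_0+r_0\tau^2\kappa^2e_\nu^2$. Since $12\tau\kappa^2\le1$, the total coefficient of $a_r^2$ is negative. On $\{D_r\le\Omega_0\}$ we have $D_r^4\le D_r^2/r_0$, and so
\[
\E[D_{r+1}^2\mid\mathcal F_r]\le(1+2/r_0+\vartheta_r^2)D_r^2+r_0e_\nu^2 .
\]
Let $T$ be the first $r$ with $D_r>\Omega_0$. Iterating gives $\E D_{r_0\wedge T}^2\le C_0(W^2+r_0^2e_\nu^2)$. The left side is at least $\Omega_0^2\Pr(T\le r_0)$.
\end{proof}

\subsection{Proof of the main theorem}\label{app:main}

Let $K_N$ be the closed $N^{-2}$-neighbourhood of $K$, which is convex. For $u\in\gH$ put
\[
S(u)=\max_{z\in K_N}\max\bigl\{|\nabla u(z)|,\|\nabla^2u(z)\|_{\rm op}\bigr\}.
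\]

\begin{lemma}[The particles control the Hessian]\label{lem:norming}
There is $C_K\ge1$, depending only on $K$, such that the following holds with $A_N=C_KN^2B_N(\Qr0)<\infty$. If $Z_j^{(0)}\in K$ and $|z_j-Z_j^{(0)}|\le1/(2A_N)$ for all $j$, then every $u\in\gH$ satisfies
\[
S(u)\le2A_N\Bigl\{\Bigl(\frac1M\sum_j|\nabla u(z_j)|^2\Bigr)^{1/2}+\gamma_N\|u\|_\gH\Bigr\}.
\]
\end{lemma}

\begin{proof}
Write $u(z)=\int\exp(i\xi\cdot z)\widehat u(\xi)\Lambda(d\xi)$ with $\|\widehat u\|_{L^2(\Lambda)}=\|u\|_\gH$. Let $T_N$ be the Taylor polynomial of $\exp$ of degree $N$, and let $F=\{\xi:(L|\xi|)^N\le N!\}$. For a unit vector $v$, define the polynomial
\[
p(z)=\operatorname{Re}\int_Fi(\xi\cdot v)\,T_N(i\xi\cdot z)\,\widehat u(\xi)\,\Lambda(d\xi).
\]
For real $y$ we have $|\exp(iy)-T_m(iy)|\le|y|^{m+1}/(m+1)!$, and outside $F$ we have $L|\xi|>1$. Hence, for $|z|\le L$, both $|\partial_vu-p|$ and $|\nabla\partial_vu-\nabla p|$ are at most
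\[
L\int|\xi|^2\min\{1,(L|\xi|)^N/N!\}\,|\widehat u|\,d\Lambda\le\gamma_N\|u\|_\gH .
\]
In particular $\|p\|_K\le B_N(\Qr0)\{\|\nabla u\|_{L^2(\Qr0)}+\gamma_N\|u\|_\gH\}$.

Let $q$ be any polynomial of degree at most $N$. Expanding $q$ at the nearest point of $K$ and iterating \eqref{eq:markov} gives $\|q\|_{K_N}\le\exp(\mathfrak m_K)\|q\|_K$. Applying this to $p$ and its directional derivatives shows that $|p|,|\nabla p|\le CN^2\|p\|_K$ on $K_N$. Taking the supremum over $v$, we obtain for a suitable $C_K$
\[
S(u)\le A_N\bigl\{\|\nabla u\|_{L^2(\Qr0)}+\gamma_N\|u\|_\gH\bigr\}.
\]
Finally $z_j\in K_N$, so $|\nabla u(Z_j^{(0)})-\nabla u(z_j)|\le S(u)/(2A_N)$. Substitute this and absorb $S(u)/2$ into the left side.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $W=e_\nu=0$, nothing moves and the claim is trivial. We exclude this case. Taking $c\le1$ ensures $\|h\|_\gH\le\kappa+e_\nu\le2\kappa$.

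\smallskip\noindent\emph{Parameters.} Put
\[
\lambda=1+\log R,\qquad\eta=\frac1{48A_N\sqrt\lambda},\qquad\bar U=\sqrt d+\sqrt{2\log(2MR/\delta)} .
\]
Let $r_0$ be the least positive integer with $\beta_{r_0}\bar U\le\eta$. Since $\bar U/\eta\le C\Theta^2$, we have $r_0\le C\Theta^{2/\alpha}$. Define
\[
\Omega_0^2=2C_0(W^2+r_0^2e_\nu^2)/\delta,\qquad\Omega^2=\Omega_0^2+\tau Re_\nu^2 .
\]
Condition \eqref{eq:cond} gives $R\ge c^{-2}\Theta^{6/\alpha}$, while $r_0^2/\delta\le C\Theta^{4/\alpha+1}$. For small $c$ we thus have $\tau R\ge2C_0r_0^2/\delta$. This implies
\begin{equation}\label{eq:Omega}
R\ge2r_0,\qquad e_\nu\le\Omega,\qquad\Omega^2\le2C_0W^2/\delta+2\tau Re_\nu^2 .
\end{equation}
By \eqref{eq:cond} again, $\Omega\le Cc\,\delta^{-1/2}\Theta^{-3/\alpha}$. Moreover $\delta^{-1/2}r_0A_N\le C\Theta^{2/\alpha+2}$ and $\delta^{-1/2}A_N^2\sqrt\lambda\le C\Theta^4$. Both exponents are at most $3/\alpha$, because $\alpha\le1/2$. For small $c$ it follows that
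\begin{equation}\label{eq:small}
\Omega\le\frac1{r_0A_N},\qquad\Omega\le\frac\eta{A_N}\le\eta .
\end{equation}

\noindent\emph{The first $r_0$ steps.}
By Lemma~\ref{lem:noise}, Gaussian concentration and a union bound, with probability at least $1-\delta$ we have
\[
\max_{r\le r_0}D_r\le\Omega_0\qquad\text{and}\qquad\max_{j\le M,\ r<R}|U_j^{(r)}|\le\bar U .
\]
The rest of the proof is deterministic on this event. For $r<r_0$, each particle moves by at most $\tau\kappa\varepsilon_r\le\tau\kappa(\kappa\Omega+e_\nu)\le\Omega/6$. By \eqref{eq:small}, its displacement at time $r_0$ is at most $1/(4A_N)$.

\smallskip\noindent\emph{The remaining steps.}
We show by induction that, for $r_0\le t\le R$,
\begin{equation}\label{eq:induct}
D_t\le2\Omega,\qquad\max_j|Z_j^{(t)}-Z_j^{(0)}|\le\frac1{2A_N}.
\end{equation}
This holds for $t=r_0$. Let $t>r_0$ and assume it at all times $r_0\le r<t$. All sums below run over this range. Put $S_r=S(f_r)$ and $\mathcal E=\tau\sum\varepsilon_r^2$.

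Since $1/(2A_N)+\eta\le N^{-2}$, the particles, their perturbed locations and $Z^\star$ all lie in $K_N$. We may therefore take $H_r=S_r$, and with Lemma~\ref{lem:norming} we have
\[
|G_j^{(r)}|\le S_r,\qquad x_r\le\eta S_r,\qquad S_r\le2A_N(g_r+\gamma_N\varepsilon_r).
\]
Thus $x_r^2\le8\eta^2A_N^2(g_r^2+\gamma_N^2\varepsilon_r^2)\le(g_r^2+\gamma_N^2\varepsilon_r^2)/2$, and \eqref{eq:E} yields
\[
\tfrac12\tau g_r^2\le\varepsilon_r^2-\varepsilon_{r+1}^2+\tfrac12\tau\gamma_N^2\varepsilon_r^2 .
\]
Multiply by $\tau(r-r_0+1)$, sum by parts, and use $\tau R\gamma_N^2\le1$:
\begin{equation}\label{eq:weighted}
\tau(t-r_0)\varepsilon_t^2+\tfrac12\tau^2\sum(r-r_0+1)g_r^2\le\tfrac32\mathcal E .
\end{equation}
Since $\sum(r-r_0+1)^{-1}\le\lambda$, Cauchy--Schwarz gives $\tau\sum g_r\le\sqrt{3\lambda\mathcal E}$. It also gives $\tau\gamma_N\sum\varepsilon_r\le\sqrt{\mathcal E}$. Hence
\begin{equation}\label{eq:length}
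\tau\sum S_r\le6A_N\sqrt{\lambda\mathcal E}.
\end{equation}
Now sum \eqref{eq:D}, using $D_{r_0}^2+\tau Re_\nu^2\le\Omega^2$, $D_r\le2\Omega$ and $\Omega\le\eta$:
\[
D_t^2+\tfrac{11}{12}\mathcal E
\le\Omega^2+4\Omega(\Omega+\eta)\cdot6A_N\sqrt{\lambda\mathcal E}
\le\Omega^2+\Omega\sqrt{\mathcal E}
\le2\Omega^2+\tfrac14\mathcal E .
\]
So $D_t\le2\Omega$ and $\mathcal E\le3\Omega^2$. By \eqref{eq:length} and \eqref{eq:small}, each particle travels at most $11A_N\sqrt\lambda\,\Omega\le1/(4A_N)$ between times $r_0$ and $t$. This proves \eqref{eq:induct}.

\smallskip\noindent\emph{The last iterate.}
Take $t=R$ in \eqref{eq:weighted}. Since $R-r_0\ge R/2$ and $\mathcal E\le3\Omega^2$, we get $\varepsilon_R\le3\Omega/\sqrt{\tau R}$. By \eqref{eq:Omega}, this is at most $3\sqrt2\,e_\nu+CW/\sqrt{\delta R}$. The Wasserstein bound and the location of the particles follow from \eqref{eq:induct}. The triangle inequality gives \eqref{eq:new}.
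\end{proof}

\subsection{Rates and consistency}

\begin{proof}[Proof of Proposition~\ref{prop:sizes}]
For the Gaussian kernel, $\int|\xi|^{2m}d\Lambda\le C^mm!$. Therefore
\[
\gamma_N\le\frac{L^{N+1}}{N!}\Bigl(\int|\xi|^{2N+4}d\Lambda\Bigr)^{1/2}\le\frac{C^N}{\sqrt{N!}} .
\]
An IMQ kernel is a multiple of $\E\exp(-T|z-z'|^2)$ with $T$ Gamma distributed. Its spectral measure is then a multiple of the law of $\sqrt{2T}\,U$, with $U$ an independent standard Gaussian vector, and so has an exponential moment. On $\{|\xi|\le N/(6L)\}$ we have $(L|\xi|)^N/N!\le2^{-N}$, and the integral of $|\xi|^4$ over the complement is exponentially small. This gives the second bound for both kernels.

(a) Suppose $\|p\|_{L^2(\rho)}\le1$, and let $F=\{z\in K:p^2\le2/m\}$. Then $\rho(K\setminus F)\le m/2$. The dominated measure gives $F$ mass at least $m/2$, so $|F|\ge m/(2b)$. Apply \eqref{eq:remez}.

(b) Let $|p|$ attain its maximum over $K$ at $z_*$. By \eqref{eq:markov}, $|p|\ge\|p\|_K/2$ on $z_*+cN^{-2}(K-z_*)$ for a small $c=c(K)$. This subset of $K$ has volume $c^dN^{-2d}|K|$.

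(c) An optimal coupling and \eqref{eq:markov} give $\|p\|_K\le B_N(\rho)\{\|p\|_{L^2(Q)}+\mathfrak m_KN^2W_2(Q,\rho)\|p\|_K\}$. Take $c(K)=1/(2\mathfrak m_K)$.
\end{proof}

Part (a) applies to every law that is not singular: truncate the density of its absolutely continuous part. We also need a standard partition bound.

\begin{lemma}[Initial distance]\label{lem:grid}
The empirical measure of $M$ independent draws from a law $\rho$ on $K$ satisfies $\E W_2^2(\Qr0,\rho)\le C(K)M^{-2/(d+4)}$. The importance start satisfies $W_2^2(\Qi,Q^\pi)=O_p(n^{-a}+n^{-2/(d+4)})$.
\end{lemma}

\begin{proof}
Partition $K$ into $O(\ell^{-d})$ cells $F$ of diameter at most $\ell\le1$. Matching as much mass as possible within cells gives
\[
W_2^2(Q,\rho)\le\ell^2+\operatorname{diam}(K)^2\sum_F|Q(F)-\rho(F)|.
\]
For an empirical measure, the sum has expectation $O((\ell^{-d}/M)^{1/2})$ by Cauchy--Schwarz. Take $\ell=M^{-1/(d+4)}$.

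Likewise, the sum comparing $n^{-1}\sum_iw_0(A_i,X_i)\delta_{Z_i}$ with $Q^\pi$ has expectation $O((\ell^{-d}\E w_0^2/n)^{1/2})$. Replacing $w_0$ by $\max\{\widehat w,0\}$ adds $O_p(n^{-a})$, and normalizing at most doubles the sum. Take $\ell=n^{-1/(d+4)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Take $N=\lceil2\log n/\log\log n\rceil$ in (S1) and $N=\lceil C\log n\rceil$ in (S2). By Proposition~\ref{prop:sizes}, $R\gamma_N^2\le n\gamma_N^2\le1$ for large $n$. We apply Theorem~\ref{thm:main} conditionally on $\widetilde h_\pi$, the data and the initial particles, with $\delta$ fixed.

(i) Let $\nu=Q^\pi$. Since $b_n=n^{o(1)}$, Lemma~\ref{lem:grid} gives $W=O_p(b_n^{-2})$. By Proposition~\ref{prop:sizes}, $N^2B_N(Q^\pi)\log n$ is at most $n^{C/\log\log n}$ in (S1), and at most $(\log n)^C$ in (S2). Choose $C_*>3C/\alpha$. With probability tending to one, part (c) of that proposition gives $B_N(\Qr0)\le2B_N(Q^\pi)$, and then $\Theta^{3/\alpha}=o(b_n)$.

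The left side of \eqref{eq:cond} is $O_p(1/b_n)$, so \eqref{eq:cond} holds with probability tending to one. Also $W/\sqrt R=O_p(n^{-s}/b_n)$. Since $\delta$ is arbitrary, \eqref{eq:new} proves the claim.

(ii) In (S1) we may enlarge $K$ to a cube. Let $\nu=\Qi$, so that $W=O_p(b_n^{-2})$. The weights $p_i\propto w_0(A_i,X_i)$ are feasible with probability tending to one, by the law of large numbers. Their embedding is within $O_p(n^{-1/2})$ of $\mu_{Q^\pi}$. Hence $e_\nu\le e_{n,J}+O_p(n^{-1/2})$.

It remains to bound $B_N(\Qr0)$. Split $K$ into $\lceil n^{1/(2d)}\rceil^d$ equal cubes, and let $\rho$ spread the mass of $\Qi$ uniformly within each cube. Then $W_2(\Qr0,\rho)=O_p(b_n^{-2})$. By absolute continuity, there is $b$ such that every set of volume at most $1/b$ has logged probability at most $1/(8V)$. The union $F$ of the cubes on which the density of $\rho$ exceeds $b$ is such a set. As in Lemma~\ref{lem:grid}, the empirical and true logged probabilities of the cubes differ by $O_p(n^{-1/4})$ in total. So, with probability tending to one, at most $n/(4V)$ observations lie in $F$, and
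\[
\rho(F)=\sum_{i:\,Z_i\in F}p_i\le\Bigl(\frac Vn\cdot\frac n{4V}\Bigr)^{1/2}=\frac12 .
\]
Proposition~\ref{prop:sizes}(a) then gives $B_N(\rho)\le C^N$ with a nonrandom $C$. The argument of (i), with $\rho$ used to bound $B_N(\Qr0)$, gives $\MMD(\Qr R,Q^\pi)\le5e_\nu+e_{n,J}+o_p(n^{-s})$.

(iii) Let $\mathcal T$ be the linear space of elements $\int\psi\varphi\,dQ^\pi$, where $\psi$ is bounded and $\int\psi\,dQ^\pi=0$. If $u\in\gH$ is orthogonal to $\mathcal T$, then $u$ is constant $Q^\pi$-almost everywhere, hence on a set of positive volume. For both kernels, $u$ is real analytic because $\Lambda$ has an exponential moment, and $u$ vanishes at infinity. So $u=0$, and $\mathcal T$ is dense in $\gH$.

Fix $\zeta>0$. By tightness and density, there are finitely many functions $\psi$ as above such that, for each $n$, with probability at least $1-\zeta$, one of them satisfies
\[
\Bigl\|\sqrt n(\widetilde h_\pi-\mu_{Q^\pi})-\int\psi\varphi\,dQ^\pi\Bigr\|_\gH\le\zeta .
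\]
For that $\psi$, let $\nu=(1+\psi/\sqrt n)Q^\pi$, which is a probability measure for large $n$. Then $e_\nu\le\zeta/\sqrt n$ and $W_2^2(\nu,Q^\pi)=O(n^{-1/2})$. Thus $W=O_p(b_n^{-2})$ still holds, and the bound on $\Theta$ from (i) is unchanged. On this event, \eqref{eq:main} gives $\sqrt n\,\varepsilon_R\le5\zeta+o_p(1)$. Let $\zeta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quant}]
Take $\nu=Q^\pi$, so that $e_\nu=0$ and $W=O_p(M^{-1/(d+4)})$. Let $\delta=1/\log M$. In (S1), take $N=\lceil2\log R/\log\log R\rceil=(2c+o(1))\log M$. In (S2), take $N=\lceil C\log R\rceil=O(M^c)$. Proposition~\ref{prop:sizes} gives $R\gamma_N^2\le1$ and $N^2B_N(Q^\pi)\le M^{Cc}$ for large $M$, with $C$ independent of $c$. For small $c$, part (c) then gives $\Theta\le M^{Cc}$ with probability tending to one. Decreasing $c$ if necessary, \eqref{eq:cond} holds with probability tending to one. Since $W/\sqrt\delta=o_p(1)$, the claim follows from \eqref{eq:main}.
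\end{proof}

\subsection{Proof of the lower bounds}

Write $t(z)=|z|^2/2$. The functions $z^{\mathbf a}\exp(-t)/\sqrt{\mathbf a!}$, indexed by multi-indices $\mathbf a$, form an orthonormal basis of $\gH$ \cite[Section~4.4]{steinwart}. So, if $p$ has degree at most $N$ and the absolute values of its coefficients sum to $|p|_1$, then
\begin{equation}\label{eq:norm}
\|p\exp(-t)\|_\gH\le|p|_1\sqrt{N!}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:lower}(i)]
Let $v=(3,0,\dots,0)$ and $\theta=1/\sqrt2$. Let $\rho$ spread masses $\theta$ and $1-\theta$ uniformly on the balls of radius $1/2$ around $v$ and $-v$. Put $q(z)=|z-v|^2|z+v|^2/16$. Then $q\le2/3$ on the support of $\rho$. On $F=\{q\le1\}$ we have $|z|\le5$ and $|z_1|\ge1$. With $m=\lceil3\log M\rceil$ and $y=(5+z_1)/10$, define
\[
u_1=\exp(-t)\sum_{i\le m}\frac{t^i}{i!},\qquad
u_2=q^{10m}\exp(-t),\qquad
u_3=u_1\sum_{i>25m}\binom{50m}iy^i(1-y)^{50m-i}.
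\]
By \eqref{eq:norm}, each has norm at most $\exp(Cm\log m)$. Suppose that $\MMD(Q,\rho)\le\exp(-Cm\log m-4m)$. Then $|\int u_l\,d(Q-\rho)|\le\exp(-4m)$ for $l=1,2,3$. We derive a contradiction for large $M$.

The value $u_1$ is the probability that a Poisson variable with mean $t$ is at most $m$. On $F$ we have $1-u_1\le t^{m+1}/(m+1)!\le\exp(-m)$. Since $1-u_1\ge0$ everywhere, every atom of $Q$ has $1-u_1\le2M\exp(-m)<1/2$. If $t\ge2m$, Chebyshev's inequality gives $u_1\le4/t<1/2$. So every atom has $t<2m$.

Next, $u_2\ge0$ and $\int u_2\,d\rho\le(2/3)^{10m}\le\exp(-4m)$. An atom outside $F$ would give $\int u_2\,dQ\ge\exp(-2m)/M>2\exp(-4m)$. So every atom lies in $F$.

On $F$, Hoeffding's inequality gives $|u_3-\mathbf 1\{z_1>0\}|\le2\exp(-m)$. If $j$ of the $M$ points have $z_1>0$, it follows that $|\theta-j/M|\le5\exp(-m)\le5M^{-3}$. But
\[
\Bigl|\theta-\frac jM\Bigr|=\frac{|M^2-2j^2|}{2M^2(\theta+j/M)}\ge\frac1{4M^2},
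\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}(ii)]
Let $N$ be the least integer with $N!\ge R^{1+2\zeta}$. Then $N!=R^{1+2\zeta+o(1)}$ and $C^N=R^{o(1)}$, so $R\gamma_N^2\le1$ for large $R$. By a dimension count, there is a polynomial $\psi$ of degree at most $N$, with $\|\psi\|_K=1$, that is orthogonal in $L^2(\rho)$ to all polynomials of degree less than $N$. Set $\Qi=(1+R^{-\zeta}\psi)\rho$. Random bounds below hold with probability tending to one.

By the Fourier representation, a function in the unit ball of $\gH$ differs on $K$ from its Taylor polynomial of degree $N-1$ by at most $L^N(\int|\xi|^{2N}d\Lambda)^{1/2}/N!\le C^N/\sqrt{N!}$. Hence $\MMD(\Qi,\rho)\le R^{-1/2-2\zeta+o(1)}$. Sampling adds $O_p(1/R)$, so the same bound holds for $\MMD(\Qr0,\rho)$.

Lemma~\ref{lem:grid} and the bound on $d\Qi/d\rho$ give $W_2(\Qr0,\rho)=O_p(R^{-\zeta/2}+R^{-2/(d+4)})$. Proposition~\ref{prop:sizes} then gives $\Theta=R^{o(1)}$ for $\delta=1/\log R$. Thus \eqref{eq:cond} holds for $\nu=\rho$. It also holds for $\nu=\Qr0$, where $W=0$ and $e_\nu\le R^{-1/2-2\zeta+o(1)}$. With this second choice, Theorem~\ref{thm:main} shows that the final particles lie in $K_1$ and that
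\[
W_2(\Qr R,\Qr0)\le R^{-2\zeta+o(1)} .
\]

We test against $u=\psi\exp(-t)$. Applying \eqref{eq:remez} on a cube that contains both $K$ and $[-1,1]^d$ gives $|\psi|\le C^N$ on $[-1,1]^d$. Expanding in products of Chebyshev polynomials then gives $|\psi|_1\le C^N$. So $u$ is $R^{o(1)}$-Lipschitz on $K_1$, and $\|u\|_\gH\le R^{1/2+\zeta+o(1)}$ by \eqref{eq:norm}. Moreover,
\[
\int u\,d(\Qi-\rho)=R^{-\zeta}\int\psi^2\exp(-t)\,d\rho\ge cR^{-\zeta}B_N(\rho)^{-2}\ge R^{-\zeta-o(1)} .
\]
Replacing $\Qi$ by $\Qr0$ changes the integral by $O_p(1/R)$. Replacing $\Qr0$ by $\Qr R$ changes it by at most $R^{-2\zeta+o(1)}$. Dividing by $\|u\|_\gH$ gives $\MMD(\Qr R,\rho)\ge R^{-1/2-2\zeta-o(1)}$, which proves the claim.
\end{proof}

\end{document}
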